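# Slots Can Replace Foresight in Double-layered Food Packing Systems with Finitely Many Item Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A food packing system chooses each package before the next items are weighed. We ask whether extra slots can make up for this completely. Item weights come in an arbitrary order from a known set of $d$ values, and any $k$ items reach the target weight $T$. The benchmark is a system with $m$ hoppers that knows the whole stream and has no constructional constraints. We give on-line algorithms whose total surplus never exceeds that of the benchmark. They use $(2k)^{4d}m$ slots of diagonal type or $(2k)^{8d}m$ slots of upright type. An exponential factor is necessary: for some weight sets with $k=13$, and for $m$ at least a constant times $d$, every deterministic on-line algorithm needs $2^{\Omega(d)}m$ hoppers to avoid a loss linear in the length of the stream. We also give weight sets on which keeping every package exact requires exponentially more upright slots than diagonal slots. Finally, on two small weight sets, no number of slots avoids a linear loss if a deterministic algorithm minimizes the weight of each package, or if it bounds the durations of items.

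**Key words**: Combination Weighers, Double Layers of Hoppers, On-line Algorithms, Resource Augmentation, Linear Programming, Pursuit Games.

## 1. Introduction

An automatic combination weigher holds items in hoppers, discharges some of them as a package of weight at least $T$, and refills the emptied hoppers. Karuno, Nagamochi and Wang⁽¹⁾ modeled double-layered weighers with $n$ slots, each made of a weighing hopper and a booster below it. They distinguished *upright* and *diagonal* types. For each type they gave an $O(nT)$ time algorithm that finds a lightest feasible package, with ties broken in favor of items that have waited long. They remarked that the choice is made in ignorance of the coming weights, and they optimized each operation separately.

In this paper, we ask whether a sufficiently large on-line system can do exactly as well as a small system that knows the future. There are two obstacles. First, the right use of an item may depend on items that arrive arbitrarily much later. Second, the upright type can block itself. Let $T=100$, and let half of the slots hold 41 under 55 and the other half hold 45 under 59. These items split into pairs of weight 100, but the upright type cannot discharge any package of weight 100.

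For a known set of $d$ weights, the answer is nevertheless yes for both types. If any $k$ items reach $T$, then $(2k)^{O(d)}m$ slots match $m$ hoppers with foresight on every stream and at every time (Theorems 1 and 2). Our main lower bound shows that the factor $2^{\Theta(d)}$ is the right order for deterministic algorithms when $k=13$ and $m=\Omega(d)$, even if any sublinear loss is tolerated (Theorem 4). On particular weight sets, we also show that the algorithms of Ref. (1) lose linearly for every $n$ (Theorem 3), that the two types differ exponentially when every package must be exact (Theorem 5), and that bounded durations force a linear loss (Theorem 6).

Earlier work on weighers treats single operations⁽¹⁾⁽²⁾ or the setting of feeders⁽³⁾. Our problem is a form of bin covering⁽⁴⁾, whose on-line version has been considered with buffers⁽⁵⁾ and with migration⁽⁶⁾. Comparison with a smaller off-line system goes back to Sleator and Tarjan⁽⁷⁾. For *stochastic* arrivals, bounded regret is known for allocation by re-solving a linear program and following a large variable⁽⁸⁾, and for multiway matching under a general position assumption⁽⁹⁾. We are not aware of an earlier exact guarantee for adversarial streams against a buffered optimum, even with a single layer. Sources of the individual techniques are credited where they are used.

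## 2. Problem Description

### 2.1. Supply of Items to Slots

The possible weights are positive integers $v_1<\dots<v_d<T$. We put $k=\lceil T/v_1\rceil\ge2$ and assume $n\ge k$. A *stream* is an infinite sequence of such weights. A *package* is a set of items of total weight at least $T$. Its *surplus* is its weight minus $T$, and it is *exact* if its surplus is zero.

The constructional constraints are those of Ref. (1). In the upright type, a package that contains the item in a weighing hopper must also contain the item below it. In the diagonal type, a package contains at most one item from each slot.

At the start and after each operation, two steps are repeated until all $2n$ hoppers are full. Each empty booster receives the item above it, if there is one. Then the empty weighing hoppers receive the next items of the stream in the order of their indices. Thus the first $n$ items fill the boosters and the next $n$ fill the weighing hoppers. The *duration* of an item is the number of operations at which it is present.

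### 2.2. Formulations

An *$m$-hopper schedule* receives the items one by one and never holds more than $m$ of them. At any time it may discharge any package formed from the items it holds. Let $\mathrm{OPT}_m(t)$ be the least total surplus of such a schedule for the first $t$ items.

An *on-line algorithm* is deterministic and knows only the items supplied so far. Let $S(t)$ be the total surplus that it discharges before item $t+1$ is supplied. It has *no regret against $m$ hoppers* if

$$S(t)\le \mathrm{OPT}_m(t)\quad\text{for every stream and every } t. \tag{1}$$

It has *linear regret* if $\liminf_{t\to\infty}(S(t)-\mathrm{OPT}_m(t))/t>0$ for some stream. It is *myopic* if it always discharges a lightest feasible package. The algorithms of Ref. (1) are myopic.

We identify a multiset of items with its vector of counts in $\mathbb Z_+^d$. A *pattern* is a package with fewer than $2k$ items. Let $A$ be the matrix whose columns are the patterns, and let $c$ be the vector of their surpluses. For an integer vector $u$, define

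$$\mathrm{IP}(u)=\min\{c\lambda \mid A\lambda=u,\ \lambda\ge0,\ \lambda\text{ integral}\}, \tag{2}$$

with value $\infty$ if there is no solution. The function IP is nonnegative and subadditive. Its linear relaxation $\mathrm{LP}(u)$ is feasible for every $u\ge0$, since $k$ copies of any weight form a pattern.

Consider a schedule. Let $r(t)$ and $S^*(t)$ be its content and its total surplus just before item $t+1$ arrives, and let $I(t,t')$ be the multiset of items $t+1,\dots,t'$. A package with at least $2k$ items can be split into two packages of smaller total surplus. Hence

$$\mathrm{IP}\bigl(r(t)+I(t,t')-r(t')\bigr)\le S^*(t')-S^*(t)\qquad(0\le t\le t'). \tag{3}$$

## 3. Linear Programming

We put

$$\Delta=(2k)^d,\qquad \Gamma=2\Delta(m+\Delta).$$

There are at most $\Delta$ patterns. We also have $\Delta\ge\max\{4,\,2kd,\,d^3\}$ and $\Gamma+1\le5\Delta^2m$.

A vector $g$ *conforms* to $x$ if each nonzero entry of $g$ has the same sign as the corresponding entry of $x$. The first lemma is the standard decomposition into elementary vectors⁽¹⁰⁾. The bound on entries comes from Cramer's rule and Hadamard's inequality.

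**Lemma 1** Let $M$ be an integer matrix with $\rho$ rows whose columns have $\ell_1$-norm at most $2k$. Every real $x$ with $Mx=0$ is a sum $\sum_j\theta_jg_j$ of at most $|\mathrm{supp}\,x|$ terms with $\theta_j>0$. Each $g_j$ is a nonzero integer vector that satisfies $Mg_j=0$, conforms to $x$, has at most $\rho+1$ nonzero entries, and has $\|g_j\|_\infty\le(2k)^\rho$.

The next lemma shows that a pattern used often in the relaxation can be discharged safely, whatever the benchmark holds. Its proof is the proximity argument of Cook et al.⁽¹¹⁾, whose sensitivity bounds were applied to on-line problems by Sanders et al.⁽¹²⁾

**Lemma 2** Let $\xi$ be an optimal solution of $\mathrm{LP}(u)$. Let $\eta\ge0$ be an integer vector with $\eta_p\le\xi_p-\Gamma$ whenever $\eta_p>0$. Then every integer vector $\tilde u$ with $\|\tilde u-u\|_1\le2m$ satisfies

$$c\eta+\mathrm{IP}(\tilde u-A\eta)\le\mathrm{IP}(\tilde u).$$

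*Proof.* We may assume $\mathrm{IP}(\tilde u)<\infty$. Let $\lambda$ be an optimal solution of $\mathrm{IP}(\tilde u)$ nearest to $\xi$ in $\ell_1$-norm. Apply Lemma 1 to $(\xi-\lambda,\ \tilde u-u)$ and the matrix obtained by appending an identity matrix to $A$. There are at most $2\Delta$ terms. By conformity, the coefficients of the terms with a nonzero second block sum to at most $2m$.

Any other term has the form $\theta(g,0)$ with $Ag=0$. Subtracting a small multiple of $g$ from $\xi$ preserves feasibility, so $cg\le0$. If $\theta\ge1$, then $\lambda+g$ lies coordinatewise between $\lambda$ and $\xi$. It is then an optimal integer solution nearer to $\xi$, a contradiction. Thus $\theta<1$.

It follows that $\|\xi-\lambda\|_\infty\le\Delta(2m+2\Delta)=\Gamma$. Hence $\lambda\ge\eta$, and $\lambda-\eta$ is feasible for $\mathrm{IP}(\tilde u-A\eta)$. ■

### 3.1. Diagonal Type

At each operation, let $u$ be the multiset of all $2n$ items. Compute a basic optimal solution $\xi$ of $\mathrm{LP}(u)$, and discharge one copy of a pattern $p$ with the largest $\xi_p$. We call this algorithm Online_LP(D).

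Suppose that $n\ge\Delta^4m$. Since $\xi$ has at most $d$ nonzero entries,

$$\xi_p\ge n/(kd)\ge2\Delta^3m\ge\max\{\Gamma+1,\ 4k\}.$$

Every weight occurring in $p$ is therefore present at least $4k$ times. Choose the items of $p$ one by one. At each choice the slots already used contain at most $4k-4$ items, so a suitable item exists in an unused slot. Thus the diagonal constraint can be met.

Fix a horizon and an optimal $m$-hopper schedule for it. Consider an operation that starts when $t$ items have been supplied and surplus $S$ has been paid. We claim that

$$S+\mathrm{IP}(u-r(t))\le S^*(t). \tag{4}$$

At the first operation this is Eq. (3). If Eq. (4) holds, Lemma 2 gives

$$S+c_p+\mathrm{IP}(u-p-r(t))\le S^*(t). \tag{5}$$

Adding Eq. (3) for the refill and using subadditivity, we obtain Eq. (4) for the next operation. Since IP is nonnegative and $S^*$ is nondecreasing, Eq. (5) at the last operation within the horizon gives Eq. (1).

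**Theorem 1** In a diagonal system with $n\ge(2k)^{4d}m$ slots, algorithm Online_LP(D) has no regret against $m$ hoppers.

### 3.2. Upright Type

The example in Section 1 shows that a frequent pattern need not be accessible in the upright type. We therefore regard the two layers as two packing systems in series. We seek a set of slots that is safe for both at once.

Let $u$ and $u'$ be the contents of the boosters and of the weighing hoppers. Let $\nu_{ij}$ be the number of slots holding $v_i$ under $v_j$. Compute basic optimal solutions $\xi$ of $\mathrm{LP}(u)$ and $\xi'$ of $\mathrm{LP}(u')$. The nonnegative vector $(\nu,\xi,\xi')$ solves the homogeneous system

$$\sum_j\nu_{ij}=(A\xi)_i\quad(1\le i\le d),\qquad \sum_i\nu_{ij}=(A\xi')_j\quad(1\le j\le d). \tag{6}$$

Decompose it by Lemma 1, and let $\theta(\zeta,\eta,\eta')$ be a term with the largest coefficient. For each $i,j$, select $\zeta_{ij}$ slots holding $v_i$ under $v_j$. By Eq. (6), the selected boosters hold exactly $A\eta$, and the hoppers above them hold exactly $A\eta'$.

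Discharge these booster items in successive operations, as $\eta_p$ copies of each pattern $p$. We call these operations a *batch*. After the batch the computation is repeated. We call this algorithm Online_LP(U). It discharges only from boosters, so it meets the upright constraint.

Suppose that $n\ge\Delta^8m$. The decomposition has at most $d^2+2d\le3d^2$ terms. In each integer vector the entries of the first block sum to at most $(2d+1)\Delta^2\le3d\Delta^2$. The entries of $\nu$ sum to $n$, so

$$\theta\ge n/(9d^3\Delta^2)\ge\Delta^5m/9\ge\Gamma+1.$$

Hence $\zeta\le\nu$, and the selection is possible. It is nonempty, because $\zeta=0$ would force $\eta=\eta'=0$. Moreover, $\xi_p\ge\theta\eta_p\ge\eta_p+\Gamma$ whenever $\eta_p>0$, and likewise for $\xi'$ and $\eta'$. Thus Lemma 2 applies to both layers.

Fix a horizon and an optimal schedule as before. Consider a batch that starts when $t$ items have been supplied. Let $S$ be the surplus paid so far, and let $S'$ be the sum of the values $c\eta'$ over the earlier batches. We claim that

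$$S+\mathrm{IP}(u-r(n))\le S^*(n)+S', \tag{7}$$

$$S'+\mathrm{IP}(u'+r(n)-r(t))\le S^*(t)-S^*(n). \tag{8}$$

Initially $u=I(0,n)$ and $u'=I(n,2n)$, so both follow from Eq. (3).

A batch replaces $u$ by $u-A\eta+A\eta'$. It increases $S$ by $c\eta$ and $S'$ by $c\eta'$. Subadditivity and Lemma 2 give

$$c\eta+\mathrm{IP}(u-A\eta+A\eta'-r(n))\le \mathrm{IP}(u-r(n))+c\eta',$$

so Eq. (7) is preserved. If the next batch starts at time $t'$, then $u'$ is replaced by $u'-A\eta'+I(t,t')$. Since $\|r(n)-r(t)\|_1\le2m$, Lemma 2 followed by Eq. (3) preserves Eq. (8).

Finally, the surplus paid by the end of the batch satisfies

$$S+c\eta\le S+\mathrm{IP}(u-r(n))\le S^*(n)+S'\le S^*(t).$$

We obtain the following theorem.

**Theorem 2** In an upright system with $n\ge(2k)^{8d}m$ slots, filled as in Section 2.1, algorithm Online_LP(U) has no regret against $m$ hoppers.

Neither algorithm needs to know $m$. Under the assumptions of the theorems, the linear programs have at most $n$ columns, and the decomposition can be found by Gaussian elimination. Each decision therefore takes time polynomial in $n$ and $\log T$.

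## 4. Lower Bounds

### 4.1. Myopic Algorithms

**Theorem 3** Let the weights be 2 and 5, and let $T=21$. For either type and every $n\ge11$, every myopic algorithm has linear regret against 19 hoppers.

*Proof.* The stream repeats a period of fifteen 2's followed by sixty 5's. Call $\{5,5,5,5,2\}$ the *standard* package. A 19-hopper schedule uses only standard packages and pays 15 per period.

Suppose that a standard package is feasible and at least eight 2's are present. We show that the exact package $\{5,5,5,2,2,2\}$ is feasible too. In the diagonal type, take three of the 5's of the standard package. At least five 2's lie outside their slots, and they occupy at least three slots. In the upright type, take three whole slots holding unequal weights, if there are three. Otherwise take all such slots whole, and complete the package from slots holding equal weights.

Consider a run of fifteen 2's after the initial filling. Suppose that all operations whose refills meet the run are standard. Then two consecutive ones are refilled only with 2's, and each raises the number of 2's by four. The next operation is therefore nonstandard. A myopic package weighs less than $T+5$ (Lemma 3 of Ref. (1)), so it has at most 12 items. Hence different runs give different nonstandard operations.

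Give score 3 to each item of weight 5, and score 2 to each item of weight 2. The standard package scores 14, every other package scores at least 15, and a period scores 210. So $P$ periods yield at most $15P-P/14+O(n)$ packages. A period weighs 330, and hence the surplus is at least $16.5P-O(n)$. ■

### 4.2. The Number of Hoppers

In this subsection the on-line algorithm is free of constructional constraints. We embed a pursuit game in which a pursuer who observes with a small error falls behind without bound. The strategy adapts Rote's⁽¹³⁾, which is also known from the hunter and rabbit problem of the 2017 International Mathematical Olympiad. The game needs a curved set of velocities. We obtain one from few inequalities by folding, as in Ben-Tal and Nemirovski⁽¹⁴⁾ and Yarotsky⁽¹⁵⁾.

**Inequalities.** Let $J$ be large, $\varepsilon=2^{-J}$, and $F(s)=s-s^2$. Take variables $x_j,y_j,a_j,b_j$ for $0\le j\le J$, where $a_0$ is identified with $x_0$ and $b_0$ with $y_0$. For $0\le j<J$ impose

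$$x_{j+1}\le2x_j,\qquad x_{j+1}\le2-2x_j,\qquad 4y_j\le x_{j+1}+y_{j+1}, \tag{9}$$

$$2a_{j+1}\le a_j,\qquad a_j\le2a_{j+1},\qquad 2b_{j+1}\le b_j. \tag{10}$$

We call $a_J,b_J$ *external* and the other $4J$ variables *internal*. If $z=\min\{2x,2-2x\}$, then $4F(x)=z+F(z)$. Hence each $s\in[0,1]$ gives a solution with values in $[0,1]$:

$$x_0=s,\quad x_{j+1}=\min\{2x_j,2-2x_j\},\quad y_j=F(x_j),\quad a_j=2^{-j}s,\quad b_j=2^{-j}F(s). \tag{11}$$

A *literal* is a variable $x$ or its complement $1-x$. Each inequality says that a sum of at most six literals, with repetitions, is at least an integer threshold of at most 4. For example, the last inequality of Eq. (9) reads $4(1-y_j)+x_{j+1}+y_{j+1}\ge4$. There are $21J$ occurrences of literals in all, and each literal occurs at most four times.

**Weights.** Create a *gadget* for each of the $6J$ inequalities, with the threshold of that inequality. Create also a gadget for each of the $8J$ internal literals, whose threshold is the number of occurrences of the literal. Connect the gadgets by $25J$ *wires*.

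- Each internal variable has a *link wire*, of value 4, between the gadgets of its two literals.
- Each occurrence of a literal has an *occurrence wire*, of value 1, attached to the gadget of the inequality. If the literal is internal, its other end is attached to the gadget of the literal. The remaining six occurrence wires are called external.

A gadget has at most six wires, and different gadgets have different sets of wires.

By the theorem of Bose and Chowla⁽¹⁶⁾, we can give the wires $e$ positive integers $\beta_e=O(J^6)$ so that different multisets of six wires have different sums. Put $H=10^4\max_e\beta_e$ and $T=25H/2$. Each item has a *base*, which differs from its weight by at most 4.

- Wire $e$ has a *light* and a *heavy* item, both of base $H+100\beta_e$. The light item weighs its base. The heavy item weighs its base plus the value of the wire.
- Gadget $g$ has a *marker* of base $T-\sum_{e\in g}(H+100\beta_e)$. It weighs its base minus the threshold of $g$.

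**Lemma 3** Every package has total base either $T$ or at least $T+100$. A multiset is a package of base $T$ exactly when it consists of the marker of one gadget and one item from each wire of that gadget, and the values of its heavy items reach the threshold.

*Proof.* All bases are multiples of 100 and exceed $H$. A multiset of base less than $T$ has at most 12 items, so it weighs at most $T-100+48<T$.

Let the base be $T$. Twelve wire items have base at most $12.12H<T$, and a marker has base greater than $T/2$. So there is exactly one marker. The bases of wire items lie in $(H,1.01H]$, so their number equals the number of wires of the gadget. The choice of the $\beta_e$, after padding to six terms, shows that they come from exactly those wires. The weight is then $T$ plus the values of the heavy items minus the threshold. The converse is immediate. ■

We call packages of base $T$ *regular*. The same comparison of bases shows that all the weights are distinct. Thus $d=14J+50J=64J$ and $k=13$.

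For $s\in[0,1]$, define a vector $q(s)\in\mathbb R_+^d$ as follows. It has one unit of each marker, and one light and one heavy unit of each wire that is not external. For an external wire whose literal has value $\ell$ in Eq. (11), it has $\ell$ heavy and $1-\ell$ light units.

The vector $q(s)$ is a nonnegative combination of regular packages. The gadget of a literal of value $\ell$ takes a heavy link item and light occurrence items with coefficient $\ell$. It takes the opposite items with coefficient $1-\ell$. For an inequality with $r$ literals and threshold $\sigma$, the values of the literals lie in the integral polytope $\{z\in[0,1]^r\mid\sum z_i\ge\sigma\}$. Writing them as a convex combination of its vertices gives the packages of that gadget. These packages add up to $q(s)$.

**Streams.** Let $B=\lfloor\alpha2^{J/2}m\rfloor$, where $\alpha>0$ is a small constant. Put

$$L=200B,\qquad \Lambda=2L/\varepsilon,\qquad D=2L\sqrt\varepsilon\le400\alpha m.$$

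For large $J$ we have $2D+1\le B$. The stream begins with a stock of $\lceil2D\rceil+1$ items of each of the twelve external weights and one item of every other weight. It continues in *phases* of $\Lambda$ rounds.

At the start of phase $i$, the adversary chooses a center $s^\circ\in[1/4,3/4]$. At its end, the adversary chooses $s_i\in\{s^\circ-\sqrt\varepsilon,\ s^\circ+\sqrt\varepsilon\}$. Put $U_i=\Lambda\sum_{j\le i}q(s_j)$. Round $\tau$ of phase $i$ brings the total supply, apart from the stock, up to

$$\Bigl\lfloor U_{i-1}+\tau\min\{q(s^\circ-\sqrt\varepsilon),\ q(s^\circ+\sqrt\varepsilon)\}\Bigr\rfloor, \tag{12}$$

with the minimum and the floor taken coordinatewise. Phase $i$ therefore does not reveal $s_i$.

Since $|F'|\le1$ on $[0,1]$, Eq. (12) falls short of $U_{i-1}+\tau q(s_i)$ by at most $2D+1$ in external coordinates, and by at most 1 in the others. A schedule that knows the $s_i$ writes $U_{i-1}+\tau q(s_i)=\sum_p\mu_pp$. Here $p$ ranges over the $O(J)$ regular packages, and each $\mu_p$ is nondecreasing in time. By the end of each round the schedule has discharged $\lfloor\mu_p\rfloor$ copies of $p$.

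The stock covers the shortfall, and a round supplies $O(D+J)$ items. The schedule thus needs $O(D+J)$ hoppers. This is at most $m$ if $\alpha$ is small and $m\ge Kd$ for a large constant $K$.

**The on-line algorithm.** Consider an algorithm holding at most $B$ items. Suppose that it discharges only regular packages during some consecutive phases, comprising $R$ rounds. For an internal literal $\ell$, let $N(\ell)$ count the packages of its gadget in this interval that contain a heavy link item. The *empirical value* of an internal variable $x$ is $N(x)/R$. The empirical values of $a_J$ and $b_J$ are the averages of $\varepsilon s_i$ and $\varepsilon F(s_i)$ over these phases.

**Lemma 4** With $\kappa=50B/R$, the empirical values satisfy

$$|\varepsilon x_0-a_J|\le\kappa,\qquad b_J-\varepsilon y_0\le\kappa,\qquad y_0\le F(x_0)+\varepsilon/2. \tag{13}$$

*Proof.* In each coordinate, the number of discharged items differs by at most $B+2D+1\le2B$ from the increase of $U_i$. Thus the empirical values lie in $[0,1+\kappa]$, and $N(x)+N(1-x)\le R+2B$.

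The gadget of $\ell$ discharges at least $R-2B-N(\ell)$ packages with a light link item. Each of them takes a heavy item from every occurrence wire of $\ell$. The other end of such a wire therefore takes at most $N(\ell)+4B$ heavy items. This is at most $R\ell+6B$, with $\ell$ evaluated at the empirical values. The last bound holds for external wires as well.

The gadget of an inequality with threshold $\sigma\le4$ takes at least $\sigma(R-2B)$ heavy items. Hence each inequality of Eqs. (9) and (10) holds up to an error of $44B/R\le\kappa$. Iterating Eq. (10) gives the first two assertions.

For the third, note that $\kappa\le\varepsilon/8$. Put $z=\min\{2x_j,2-2x_j\}\in[-\kappa,1]$. Concavity of $2z-z^2$ gives

$$x_{j+1}+F(x_{j+1})\le 4F(x_j)+2(1-z)(x_{j+1}-z)\le4F(x_j)+4\kappa.$$

So $e_j=y_j-F(x_j)$ satisfies $4e_j\le e_{j+1}+5\kappa$. As $e_J\le4$, we obtain $e_0\le2\kappa+4\varepsilon^2\le\varepsilon/2$. ■

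**Lemma 5** From the start of any phase, the adversary can force a package that is not regular within $2^J$ phases.

*Proof.* Suppose that all packages are regular. Using the empirical values over the phases elapsed since that start, put

$$X=R(\varepsilon x_0-a_J),\qquad Z=R(b_J-\varepsilon y_0),\qquad \Psi=Z+X^2/L.$$

Initially all three are zero. By Lemma 4, $|X|\le50B$ and $Z\le50B$ after every phase, so $\Psi<L$.

The adversary takes $s^\circ=1/2-X/L$ as the next center. Let $x$ and $y$ be the empirical values of $x_0$ and $y_0$ over that phase alone. They are fixed before $s_i$ is chosen. The phase adds $2L(x-s_i)$ to $X$ and $2L(F(s_i)-y)$ to $Z$.

Write $f=x-s^\circ$, and average over the two choices of $s_i$. We have $F'(s^\circ)=2X/L$ and $y\le F(x)+\varepsilon/2$. Hence the average increase of $Z$ is at least

$$2Lf^2-4Xf-3L\varepsilon,$$

while the average increase of $X^2/L$ equals

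$$4Xf+4Lf^2+4L\varepsilon.$$

One of the two choices therefore raises $\Psi$ by at least $L\varepsilon$, and the adversary makes it. After $2^J$ phases we have $\Psi\ge L$, a contradiction. ■

By repeating Lemma 5, the adversary makes the number $N_t$ of packages that are not regular grow linearly in $t$. Let $\delta_t$ be the total weight minus the total base of the first $t$ items. Lemma 3 gives $S(t)\ge100N_t+\delta_t-4B$. The schedule above gives $\mathrm{OPT}_m(t)\le\delta_t+4m$. We obtain the following theorem.

**Theorem 4** There are constants $\alpha,K>0$ with the following property. For every sufficiently large multiple $d$ of 64, there is a set of $d$ weights with $k=13$ and $T=O(d^6)$ such that, for every $m\ge Kd$, every on-line algorithm holding at most $\alpha2^{d/128}m$ items has linear regret against $m$ hoppers.

### 4.3. Upright Type versus Diagonal Type

The upright constraint alone can cause an exponential factor, even when each weight has at most one exact use. We call a stream *$m$-perfect* if $\mathrm{OPT}_m(t)=0$ for all $t$. The blocking below resembles that of a data flow network whose balance equations have no positive solution⁽¹⁷⁾.

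**Theorem 5** For every even $d\ge4$ there is a set of $d$ weights with $k=4$ such that the following hold for all $m\ge9d$.

(i) In a diagonal system with $n\ge m/2+4d$, every myopic algorithm discharges only exact packages on every $m$-perfect stream.

(ii) In an upright system with $n\le2^{d/2}m/4$, every on-line algorithm discharges an inexact package on some $m$-perfect stream.

*Proof.* Let $h=d/2$ and $T=3\cdot10^{h+1}$. The weights are

$$g_j=T/3+10^j\ \ (0\le j<h),\qquad f_j=T/3-2\cdot10^j\ \ (1\le j<h),\qquad f_h=T/3.$$

An exact package has three items, and the highest power of 10 among their offsets must cancel. So the exact packages are the *kits* $P_j=\{f_j,g_j,g_j\}$ for $1\le j<h$, and $P_h=\{f_h,f_h,f_h\}$. Different kits share no weight, and $g_0$ is in no kit. The *remainder* of a multiset is what is left after removing as many kits as possible.

(i) Every prefix of an $m$-perfect stream has a remainder of at most $m$ items. If only kits have been discharged, the system therefore holds at least $(2n-m)/3>4h$ disjoint kits. It holds five copies of some kit, and one copy can be chosen greedily from three different slots. A myopic algorithm thus discharges an exact package again.

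(ii) For each $j$ with $0\le j<h$, define two classes of slots of index $j$, namely $g_j$ under $f_{j+1}$, and $f_{j+1}$ under $g_j$. For each class of index $j$, list the numbers $i/2^j$ for $i=1,2,\dots$. Merge the $2h$ lists in nondecreasing order, and give the $i$-th slot the class of the $i$-th term. This defines the first $2n$ items.

In a prefix of the slots ending at the number $\tau$, each class of index $j$ occurs between $2^j\tau-1$ and $2^j\tau$ times. In particular $\tau\le(n+2h)/2^h\le m/4+1$. Either layer of this prefix has a remainder of at most $3(h-1)+2+\tau\le3h+m/4$ items.

The rest of the stream will be a sequence of whole kits. A schedule that discharges each kit upon completion then needs at most $6h+m/2+3\le m$ hoppers. So the stream is $m$-perfect.

The two items of a slot belong to no common kit, so an exact package uses only boosters. After such a package, the adversary supplies each slot used with the weight just discharged from it. This refill is a kit, and it leaves the slot with its two weights interchanged.

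The two weights of each slot therefore leave alternately. Let $N_j$ count the copies of $P_j$ discharged before the first inexact package, and put $N_0=0$. Then $N_{j+1}\le2N_j+n$ for $0\le j<h$. All $N_j$ are finite, so an inexact package must occur. ■

### 4.4. Durations in Hoppers

The algorithms of Section 3 may keep an item indefinitely. This cannot be avoided in general.

**Theorem 6** Let the weights be $27,30,35,43,50,57,65,73$, and let $T=100$. For either type and any $n$ and $C$, every on-line algorithm that keeps all durations at most $C$ has linear regret against five hoppers. This holds on a stream that has a five-hopper schedule with zero surplus and durations at most five.

*Proof.* The exact packages are

$$\{27,73\},\quad\{35,65\},\quad\{43,57\},\quad\{50,50\},\quad\{27,30,43\},\quad\{30,35,35\}.$$

Every item leaves the system before $L=2n(C+1)$ further items are supplied. The stream is a sequence of phases, each consisting of four parts:

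1. the items $30,27,43,35,35$;
2. $L$ copies of $73,27,57,43,65,35,65,35$;
3. an ending, which is either $73,57$ or $65,65$;
4. $L$ copies of $50,50$.

The schedule starts with $\{30,35,35\}$ if the ending is $73,57$, and with $\{27,30,43\}$ otherwise. It then pairs each 57, 65 or 73 on arrival with its oldest partner, and it pairs the 50's. It has the stated properties.

The on-line algorithm discharges all items other than 50 within their own phase. It also discharges the item 30 before the ending is supplied. If it uses $\{27,30,43\}$, the adversary chooses the ending $73,57$, and some 73 has no partner. If it uses $\{30,35,35\}$, the adversary chooses $65,65$, and some 65 has no partner. Any other use of 30 is inexact. So each phase has positive surplus. ■

## 5. Conclusions

For a known finite set of weights, both types of double-layered systems can match a system with foresight exactly, using a number of slots linear in $m$. For $k=13$ and $m=\Omega(d)$, the worst-case factor for deterministic algorithms is $2^{\Theta(d)}$, whether we demand no regret or only exclude linear regret. In general this guarantee is incompatible both with minimizing each package and with bounding durations.

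The numbers of slots in Theorems 1 and 2 are far beyond those of actual equipment, so these are worst-case structural results. The exact dependence on $k$ remains open. Theorem 5 forces only one inexact package, and we do not know whether the two types also differ exponentially when a bounded loss is tolerated.
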